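# Fast Rates for Regularized Learning under Random Label Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for label shift charge the classifier the full error of its estimated importance weights, which is of order $n^{-1/2}$. We ask what this error costs when the target label distribution is typical rather than adversarial. Let the target proportions be drawn from a symmetric Dirichlet distribution with parameter $\alpha$, as in standard label shift experiments. For Regularized Learning under Label Shifts (RLLS), we prove that the cost is of order $n^{-1}$ when $\alpha\ge1$ and $n^{-(1+\alpha)/2}$ when $\alpha<1$. The bound holds for every hypothesis class and every bounded loss, with no margin or curvature assumption. A lower bound against all learners matches it in the sample sizes, the number of classes $k$ and the conditioning of the confusion matrix, up to a factor $\log^2k$. We also show that, for almost every individual target, the weight error enters the excess risk only through its square. This includes error caused by drift from the label shift assumption.

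## 1 Introduction

A classifier is often deployed on a population whose class proportions differ from those of its training data. A diagnostic model, for instance, meets a different disease prevalence at each clinic that adopts it. Under *label shift*, the proportions change from $p$ to $q$, while the law of the input given the label stays fixed. The RLLS method of Azizzadenesheli et al. (2019) estimates the weights $w=q/p$ from the confusion matrix of a black box classifier. It then shrinks the estimate toward $\mathbf 1$ by a factor $\lambda$ and trains on the reweighted source data.

The generalization bound for RLLS is linear in the weight error, and for the worst $q$ this order cannot be improved. The bad targets, however, are those at which two quite different classifiers nearly tie. Nobody chooses a clinic's prevalences to create such a tie, and the target shift experiments for RLLS draw $q$ from a Dirichlet distribution. There is also a mismatch between that paper's theory and its experiments. The bound is affine in $\lambda$ and so recommends $\lambda\in\{0,1\}$, whereas intermediate values perform best over a wide range of sample sizes.

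This raises the question we study: *what does weight estimation cost on a typical shift, if nothing is assumed about the hypothesis class?* A rich class can have near ties at every $q$, so it is not evident that randomness helps. The table gives the answer, with $n$ the smaller of the two sample sizes.

| Target proportions | Cost of estimating the weights |
|---|---|
| worst case | $n^{-1/2}$ |
| Dirichlet, $0<\alpha<1$ | $n^{-(1+\alpha)/2}$ |
| Dirichlet, $\alpha\ge1$ | $n^{-1}$ |

We make three contributions. First, we prove the last two rates for RLLS itself, in finite samples and uniformly over hypothesis classes (Theorem 1). Second, we show that outside a small set of targets, every weight error can be squared. For a uniform source and a uniformly random target, the term $\|\hat w-w\|_2$ becomes $4\|\hat w-w\|_2^2/\tau$ on all but a $\tau$ fraction of targets (Theorem 2). Third, we prove that the rates are optimal (Theorem 3), and that no nontrivial problem admits a rate faster than $1/n$, even with target labels (Theorem 4).

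## 2 RLLS under a random label shift

There are $k\ge2$ classes, and the source proportions satisfy $1/\kappa\le kp_y\le\kappa$ for all $y$. The source distribution $\mathbb P$, a loss $\ell$ with values in $[0,1]$, a hypothesis class $\mathcal H$ and a black box $h_0:\mathcal X\to[k]$ are fixed first. Then $q\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ is drawn. The learner receives $n_p$ labeled source samples and $n_q$ unlabeled target samples.

Let $C_{iy}=\mathbb P(h_0(X)=i,Y=y)$, and set
$$\sigma=\sigma_{\min}(C)>0,\qquad \mu=\max_i\mathbb P(h_0(X)=i).$$
We have $\mu\ge1/k$, with equality when the predictions are balanced. The target law of $h_0(X)$ is $q_{h_0}=Cw$. Write $\theta=w-\mathbf 1$ and $b=q_{h_0}-C\mathbf 1$.

**The estimator.** RLLS forms the empirical matrix $\hat C$ from $n_w=(1-\beta)n_p$ source samples and the empirical frequencies $\hat q_{h_0}$ from the target samples. With $\hat b=\hat q_{h_0}-\hat C\mathbf 1$, it computes
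$$\hat\theta\in\arg\min_{\theta'}\ \|\hat C\theta'-\hat b\|_2+\Delta\|\theta'\|_2,\qquad \hat w=\mathbf 1+\lambda\hat\theta,\quad \lambda\in[0,1].\tag{1}$$
It then trains $\hat h\in\mathcal H$ with weights $\hat w$ on the remaining source samples.

**Risks.** Let $r_h\in[0,1]^k$ have coordinates $\mathbb E[\ell(y,h(X))\mid Y=y]$, and let $\Lambda$ be the closure of $\{r_h:h\in\mathcal H\}$. The function
$$B(x)=\min_{r\in\Lambda}\langle x,r\rangle,\qquad x\in\mathbb R^k,$$
is concave, positively homogeneous and $1$-Lipschitz for $\|\cdot\|_1$. Put $D=\mathrm{diag}(p)$ and $\tilde q=D\hat w$, which may have negative entries. Define
$$\mathcal E(h)=\langle q,r_h\rangle-B(q),\qquad \varepsilon_{\rm tr}=\langle\tilde q,r_{\hat h}\rangle-B(\tilde q).$$
Here $\mathcal E(h)\in[0,1]$ is the excess target risk, and $\varepsilon_{\rm tr}$ is the excess risk of $\hat h$ for the weights it was trained with.

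The latter is the usual supervised learning term. Let $\mathcal R(v)$ be the Rademacher complexity of $\{(x,y)\mapsto v_y\ell(y,h(x)):h\in\mathcal H\}$ on $\beta n_p$ samples. For empirical risk minimization, symmetrization and contraction give
$$\mathbb E[\varepsilon_{\rm tr}\mid q,\hat w]\le2\mathcal R(\hat w)\le2\mathcal R(w)+2\|\hat w-w\|_\infty\mathcal R(\mathbf 1).$$
Our results concern the rest of the excess risk, and they apply to any training procedure.

Throughout, $L=\log(2k)$ and $a=\min\{\alpha,1\}$. Unless stated otherwise, $K$ and $c$ are positive constants that depend only on $a$ and $\kappa$. The rates are expressed through
$$\omega(t)=\begin{cases}\sqrt\alpha\,t,&\alpha\ge1,\\ 2t^\alpha,&\alpha<1,\end{cases}\qquad \psi(t)=t\,\omega(t).$$

### 2.1 Generalization bound for a random shift

Our starting point replaces the size of the weight error by a second difference of $B$. Write
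$$J_z(x)=2B(x)-B(x+z)-B(x-z)\ge0.$$

**Lemma 1.** *If $\tilde q=q+z+e$, then $\mathcal E(\hat h)\le2\varepsilon_{\rm tr}+2\|e\|_1+J_z(q+z)$.*

A concave Lipschitz function cannot have large second differences everywhere. To use this without losing a factor of $k$, we must handle an error $z$ that has correlated coordinates and whose law depends on $q$. We do so by comparing it, in convex order, with isotropic Gaussian noise. The noise level is
$$\nu=\nu_q+\nu_w,\qquad \nu_q=\frac1\sigma\sqrt{\frac{\mu L}{n_q}},\qquad \nu_w=\frac L\sigma\sqrt{\frac{\mu}{n_w}}.$$

**Theorem 1 (Generalization under a Dirichlet shift).** *Let $n_q\ge k$ and $0\le\Delta\le\sigma/2$. With the expectation taken over $q$ and the samples,*
$$\mathbb E\,\mathcal E(\hat h)\le\mathbb E\min\{1,2\varepsilon_{\rm tr}\}+2(1-\lambda)\,\mathbb E\|q-p\|_1+K\big(\psi(\lambda\nu)+\nu\nu_w\big).\tag{2}$$
*In particular, for $\lambda=1$,*
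$$\mathbb E\,\mathcal E(\hat h)\le\mathbb E\min\{1,2\varepsilon_{\rm tr}\}+K\psi(\nu).\tag{3}$$

The proofs are in Appendices A.1–A.3. A few remarks follow.

*Size of the improvement.* For $\alpha\ge1$, the last term of (3) has order
$$\frac{\sqrt\alpha\,\mu}{\sigma^2}\Big(\frac L{n_q}+\frac{L^2}{n_w}\Big).$$
Up to logarithms and the dependence on $\alpha$, this is the square of the original weight term, multiplied by $\mu$. The number of unlabeled samples needed for accuracy $\epsilon$ falls from order $\epsilon^{-2}$ to order $\epsilon^{-1}$.

*The penalty.* The original estimate $\|\hat\theta-\theta\|_2\le 2(\Delta\|\theta\|_2+\Delta_b)/\sigma$, where $\Delta_b$ bounds $\|\hat b-b\|_2$, improves on $\hat\theta=0$ only if $\Delta<\sigma/2$. Our assumption covers that whole range.

*Shrinkage.* For $\alpha\ge1$, the terms $2(1-\lambda)\mathbb E\|q-p\|_1+K\psi(\lambda\nu)$ are minimized at
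$$\lambda=\min\Big\{1,\ \frac{\mathbb E\|q-p\|_1}{K\sqrt\alpha\,\nu^2}\Big\}.$$
The bound thus recommends raising $\lambda$ gradually with the sample size, in qualitative agreement with the RLLS experiments.

*Sample splitting.* Suppose $\alpha\ge1$ and the training term has order $(\beta n_p)^{-1/2}$. Then (3) is optimized by giving only a fraction $1-\beta\asymp n_p^{-1/4}$ of the source data to weight estimation.

### 2.2 Individual shifts and drift

Theorem 1 uses the fact that the leading error is centered. The next result allows arbitrary errors and applies to individual targets.

**Theorem 2 (Squaring the weight error).** *Let $\tau\in(0,1)$, and let $\eta$ solve $2k\,\omega(\eta)=\tau$. There is a set $\mathcal Q_\tau$ of Dirichlet probability at least $1-\tau$, depending only on $\Lambda$ and $\eta$, with the following property. For all $q\in\mathcal Q_\tau$, all $\hat w\in\mathbb R^k$ and all $\hat h\in\mathcal H$,*
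$$\mathcal E(\hat h)\le2\varepsilon_{\rm tr}+\frac{2k}\eta\|\tilde q-q\|_2^2.$$
*For $\alpha\ge1$, the last term is at most $4\kappa^2\sqrt\alpha\,\|\hat w-w\|_2^2/\tau$.*

One set $\mathcal Q_\tau$ serves all estimators and all sample sizes. Letting $\tau\downarrow0$ shows that Lebesgue-almost every target satisfies a quadratic bound with a finite constant. For sampling noise, Theorem 1 is stronger by about a factor $1/\mu$.

Now let the target class conditionals drift, possibly in a way that depends on $q$. As in Azizzadenesheli et al. (2019), measure the drift by $d_e=\mathbb E_{\mathbb Q}|1-p(X|Y)/q(X|Y)|$, where $\mathbb Q$ is the target distribution. The vectors $r_h$ are still defined by the source.

**Corollary 1 (Drift).** *Let $\alpha\ge1$ and $q\in\mathcal Q_\tau$. Suppose $\|\hat C-C\|\le\Delta$ and $\|\hat b-b\|_2\le\Delta_b$, and put $\epsilon_\theta=2(\Delta\|\theta\|_2+\Delta_b)/\sigma$. Then the excess risk of $\hat h$ under $\mathbb Q$ is at most*
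$$2\varepsilon_{\rm tr}+2d_e+\frac{4\kappa^2\sqrt\alpha}\tau\Big((1-\lambda)\|\theta\|_2+\lambda\epsilon_\theta+\frac{4\lambda d_e}\sigma\Big)^2.$$

Both statements are proved in Appendix A.4.

Theorem 2 of Azizzadenesheli et al. (2019) states a drift term $2(1+\lambda)d_e$, without the factor $1/\sigma$ that appears in its proof. That factor is needed for some targets. Take $\mathcal X=\{1,2\}$, two equally likely source classes, $\mathbb P(X=y\mid Y=y)=(1+s)/2$ with $0<s<1/2$, and $h_0(x)=x$. Let $\mathcal H$ consist of the two constant classifiers, with 0–1 loss. Let $q=(3/4,1/4)$, and move mass $s/2$ from input 1 to input 2 in both class conditionals. Then $d_e=s$, and the target inputs look like a pure shift to $(1/4,3/4)$. With unlimited data and $\lambda=1$, RLLS has excess risk $1/2$, however small $s$ is.

Corollary 1 recovers a statement of the intended form for almost every target. Drift costs $2d_e$ to first order, and the conditioning enters only at second order.

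## 3 Lower bounds

In this section a learner is any randomized procedure that maps the samples to an element of $\mathcal H$. It need not use weights or the black box.

**Theorem 3 (Optimality).** *Let $k\ge2$ and $0<s\le1/4$, and suppose that*
$$\rho:=\frac1s\sqrt{\frac k{\min\{n_p,n_q\}}}\le\min\{1,\alpha^{-1/2}\}.$$
*Take $\mathcal X=[k]$ and $h_0(x)=x$, and let $\mathcal H$ contain all classifiers. There is a loss such that, for every learner, some source distribution with uniform $p$, $\mu\le2/k$ and $\sigma\ge s/(2k)$ satisfies*
$$\mathbb E\,\mathcal E(\hat h)\ge c\,\psi(\rho).$$

For these problems and $\beta=1/2$ we have $\nu\le KL\rho$. Hence the term $\psi(\nu)$ in (3) is optimal up to a factor $L^2$. The lower bound cannot be attributed to training, because $\mathbb E\,\mathcal R(w)\le K\sqrt{kL/n_p}$ does not grow as $s\to0$. With an adversarial $q$ and $n_q\le n_p$, the same construction gives the first-order lower bound $c\rho$. See Appendix A.5.

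The change of exponent at $\alpha=1$ is caused by black box errors, which blur very small class proportions. To see this, suppose that $h_0$ is perfect, $C$ is known, $\Delta=0$, $\lambda=1$ and $\varepsilon_{\rm tr}=0$. Then $\tilde q$ is the empirical label distribution, and
$$\mathbb E[q\mid\text{data}]=\tilde q+\frac{k\alpha}{n_q+k\alpha}\Big(\frac{\mathbf 1}k-\tilde q\Big).$$
Since $\mathbb EB(\tilde q)\le\mathbb EB(q)$, the expected excess risk is at most $k\alpha/(n_q+k\alpha)$ for every $\alpha>0$.

Theorem 3 uses a specially built problem. The $1/n_q$ barrier, on the other hand, is present whenever the best classifier depends on the target.

**Theorem 4 (Every nontrivial problem).** *Fix $\alpha>0$ and any problem for which $B$ is not affine on the simplex. There is $c_0>0$, depending on the problem and on $\alpha$, such that every learner satisfies $\mathbb E\,\mathcal E(\hat h)\ge c_0/n_q$ for all $n_q\ge1$. This holds even if the learner knows $\mathbb P$ and sees the target labels.*

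The proof is in Appendix A.6. Thus, for $\alpha\ge1$ and negligible source terms, RLLS has rate exactly $1/n_q$ on every such problem with an invertible confusion matrix.

## 4 Related work

Lipton et al. (2018) bounded the weight error of the confusion matrix estimator, and Garg et al. (2020) did so for maximum likelihood. The estimator (1) is due to Pires and Szepesvári (2012). Azizzadenesheli et al. (2019) and Azizzadenesheli (2020) turn weight errors into excess risk bounds that are linear in those errors. Faster rates for binary classification under label shift are known under a margin condition (Maity et al., 2022; Gogolashvili, 2022). We make no such assumption.

The intuition that a small error rarely changes a decision, and costs little when it does, is well established. For two classes it underlies the representation of proper scoring rules as averages over thresholds (Schervish, 1989). In linear optimization over a polytope, Hu et al. (2022) obtain fast plug-in rates from a margin condition on the gap between the two best vertices. The closest work is that of Ziliaskopoulos et al. (2026), who show that averaged regret over a polytope is locally quadratic in the prediction error. Theorem 1 differs in that it is nonasymptotic, uniform over all compact sets $\Lambda\subseteq[0,1]^k$, and allows an error whose law depends on $q$. It also covers the unbounded densities that arise when $\alpha<1$ and has a matching lower bound.

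Qualitatively, Theorem 2 reflects Alexandrov's (1939) theorem that concave functions are twice differentiable almost everywhere. Quantitative stability under random costs is known for discrete feasible sets (Beier and Vöcking, 2006; Friedlander, 2026), and it drives the perturbed leader algorithm (Kalai and Vempala, 2005). Our proof of Theorem 2 adapts two existing arguments: the injection in Ta-Shma's (2015) proof of the isolation lemma, and the method of sliding paraboloids (Savin, 2007).

## 5 Discussion

On a random target, importance weights need to be much less accurate than worst-case bounds suggest. The gain requires no structure in the hypothesis class, and it weakens in a precise way as the target distribution becomes sparse.

Several questions remain. We have not determined whether the logarithms in Theorem 1 are necessary. For $\alpha<1$, Theorem 3 uses an asymmetric loss that depends on the sample size, so it leaves room for faster rates under 0–1 loss with unrestricted classifiers. Finally, our recommendation for $\lambda$ minimizes an upper bound, and we do not claim that it is the best choice for a given problem.

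## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $r=r_{\hat h}$, and let $r'\in\Lambda$ attain $B(q+z)$. Since $\|r-r'\|_\infty\le1$,
$$\langle q+z,r-r'\rangle=\langle\tilde q,r-r'\rangle-\langle e,r-r'\rangle\le\varepsilon_{\rm tr}+\|e\|_1.$$
Therefore
$$\langle q,r\rangle=2\langle q+z,r\rangle-\langle q+2z,r\rangle\le2B(q+z)+2\varepsilon_{\rm tr}+2\|e\|_1-B(q+2z).$$
Subtract $B(q)$. ∎

### A.2 Gaussian perturbations of a Dirichlet vector

Let $W_1,\dots,W_k$ be independent Gamma variables with shape $\alpha$ and rate $\alpha$. Call their density $\gamma$, extended by zero to $(-\infty,0]$. With $S=\sum_yW_y$, the vector $q=W/S$ has the required Dirichlet law and is independent of $S$.

**Lemma 2.** *For $t>0$,*
$$\int\inf_{0\le u\le t}\gamma(z-u)\,dz\ge1-\omega(t),\qquad \|\gamma(\cdot-t)-\gamma\|_1\le2\omega(t).$$

*Proof.* The sets $I_v=\{\gamma>v\}$ are intervals. Hence the infimum equals $\min\{\gamma(z),\gamma(z-t)\}$, and its integral is $1-\int_0^\infty\min\{|I_v|,t\}\,dv$. The $L^1$ distance is twice the subtracted integral.

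For $\alpha\ge1$, that integral is at most $t\|\gamma\|_\infty\le\sqrt\alpha\,t$. Here we use that a log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). For $\alpha<1$, $\gamma$ decreases on $(0,\infty)$, and the integral is $\int_0^t\gamma\le(\alpha t)^\alpha/\Gamma(1+\alpha)\le2t^\alpha$. ∎

For a standard Gaussian vector $g\in\mathbb R^k$, define
$$\Phi(x,t)=B(x)-\mathbb E_gB(x+tg).$$
As a function of $t$, this is even, convex and zero at $0$. It is therefore nonnegative and nondecreasing for $t\ge0$. Put $M=k\max_yq_y$.

**Lemma 3.** *Let $t>0$, and let $T\ge0$ be a random variable with $\mathbb E[T^4\mid q]\le t^4(1+M/L)^4$. Then $\mathbb E\,\Phi(q,T/k)\le K\psi(t)$.*

*Proof.* **Independent coordinates.** Let $f:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and put $\varphi(u)=\mathbb Ef(W_y+u)$. Then $\varphi'(u)=\int f'(x)\gamma(x-u)\,dx$, so Lemma 2 gives
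$$|\varphi(u)-\varphi(0)-u\varphi'(0)|\le2\psi(|u|).$$
Take $u=vg_y$ with $v>0$. Since $\psi$ is homogeneous of degree $1+a\le2$ and $\mathbb E|g_y|^{1+a}\le1$, we get $|\mathbb E\varphi(vg_y)-\varphi(0)|\le2\psi(v)$. Perturbing one coordinate at a time, conditionally on the others, yields
$$\mathbb E\,\Phi(W,v)\le2k\psi(v).\tag{4}$$

Now tilt the law of one coordinate by $e^{aW_y/2}$. The normalizing constant is $(1-a/(2\alpha))^{-\alpha}\le2$. The tilted law is a dilation of $\gamma$ by a factor greater than one, so it also satisfies Lemma 2. The coordinates remain independent, and the same argument gives
$$\mathbb E\big[\Phi(W,v)e^{aW_y/2}\big]\le4k\psi(v).\tag{5}$$

**Normalization.** Let $H(q)=1+k^{-1}\sum_ye^{akq_y/8}$. Then $(1+M/L)^4\le KH(q)$. This is clear if $M\le16L/a$, and otherwise $H(q)\ge e^{aM/16}$.

Let $\mathcal A=\{k/4\le S\le3k/a\}$. Since $\mathbb ES=k$ and $\mathbb ES^2=k^2+k/\alpha$,
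$$\mathbb E[S\mathbf 1_{\mathcal A}]\ge k-\frac k4-\frac a{3k}\mathbb ES^2\ge\frac k4.$$
On $\mathcal A$ we have $kq_y\le4W_y$ and, by homogeneity,
$$S\,\Phi(q,v/k)=\Phi(W,Sv/k)\le\Phi(W,3v/a).$$
Independence of $S$ and $q$, together with (4) and (5), gives
$$\frac k4\,\mathbb E[\Phi(q,v/k)H(q)]\le\mathbb E\Big[\Phi(W,3v/a)\Big(1+\frac1k\sum_ye^{aW_y/2}\Big)\Big]\le6k\,\psi(3v/a).$$
Consequently, for all $v>0$,
$$\mathbb E\big[\Phi(q,v/k)(1+M/L)^4\big]\le K\psi(v).\tag{6}$$

**Random scale.** By monotonicity,
$$\Phi(q,T/k)\le\Phi(q,t/k)+\sum_{j\ge0}\Phi(q,2^{j+1}t/k)\,\mathbf 1\{T>2^jt\}.$$
Markov's inequality gives $\Pr(T>2^jt\mid q)\le16^{-j}(1+M/L)^4$. Apply (6), use $\psi(2^{j+1}t)\le4^{j+1}\psi(t)$, and sum over $j$. ∎

### A.3 Proof of Theorem 1

We may assume $\nu_w\le1$, since otherwise (2) is trivial. Because $\sigma\le\|C\mathbf 1\|_2/\sqrt k\le\mu$, this implies $\mu n_w\ge L^2\ge L$. Also $\mu n_q\ge1$.

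**Linearization.** Put $\Xi=\hat C-C$ and $\zeta=\hat q_{h_0}-\hat Cw$. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centered $k\times k$ matrices $X_j$ with $\|X_j\|\le R$, and with $\|\sum_j\mathbb EX_jX_j^\top\|$ and $\|\sum_j\mathbb EX_j^\top X_j\|$ both at most $v$, it states that
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2k\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$
For $\Xi$ we can take $R=2/n_w$ and $v=\kappa\mu/n_w$. Integrating the tail gives
$$\mathbb E\|\Xi\|^2\le K\Big(\frac{\mu L}{n_w}+\frac{L^2}{n_w^2}\Big)\le K\sigma^2\nu_w^2.\tag{7}$$
Thus $\mathcal G=\{\|\Xi\|\le\sigma/3\}$ fails with probability at most $K\nu_w^2$.

On $\mathcal G$ we have $\sigma_{\min}(\hat C)\ge2\sigma/3>\Delta$. Moving from $\hat C^{-1}\hat b$ by a vector $u$ increases the objective in (1) by at least $(\sigma_{\min}(\hat C)-\Delta)\|u\|_2$. Hence $\hat\theta=\hat C^{-1}\hat b$, and
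$$\hat\theta-\theta=\hat C^{-1}\zeta=C^{-1}\zeta-\hat C^{-1}\Xi C^{-1}\zeta.$$
Define $Z=DC^{-1}\zeta$ everywhere and $U=D\hat C^{-1}\Xi C^{-1}\zeta$ on $\mathcal G$. On $\mathcal G$,
$$\tilde q=q+\lambda Z-\lambda U-(1-\lambda)(q-p).$$
Lemma 1, together with $\mathcal E\le1$ and $J\ge0$, gives
$$\mathcal E(\hat h)\le\mathbf 1_{\mathcal G^c}+\min\{1,2\varepsilon_{\rm tr}\}+2(1-\lambda)\|q-p\|_1+2\|U\|_1\mathbf 1_{\mathcal G}+J_{\lambda Z}(q+\lambda Z).\tag{8}$$

**Bounding the remainder.** We have $\mathbb E[\zeta\mid q]=0$ and
$$\mathbb E\|\zeta\|_2^2\le\frac1{n_q}+\frac1{n_w}\mathbb E\sum_y\frac{q_y^2}{p_y}\le\frac1{n_q}+\frac{2\kappa}{a\,n_w}.$$
Also $\|Dx\|_1\le\|p\|_2\|x\|_2\le\sqrt{\kappa\mu}\,\|x\|_2$ for all $x$. By Cauchy–Schwarz and (7),
$$\mathbb E\|U\|_1\mathbf 1_{\mathcal G}\le\frac{K\sqrt\mu}{\sigma^2}\big(\mathbb E\|\Xi\|^2\ \mathbb E\|\zeta\|_2^2\big)^{1/2}\le K\nu\nu_w.$$

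**Bounding the second difference.** This term vanishes if $\lambda=0$, so let $\lambda>0$. Condition on $q$. Jensen's inequality gives $\mathbb EB(q+\lambda Z)\le B(q)$. Therefore
$$\mathbb EJ_{\lambda Z}(q+\lambda Z)\le\mathbb EF(\zeta),\qquad F(x):=B(q)-B(q+2\lambda DC^{-1}x),$$
and $F$ is convex.

Write $\zeta=\sum_j(\zeta_j-\mathbb E\zeta_j)$. A target sample contributes $\zeta_j=\mathbf e_{h_0(x_j)}/n_q$, and a source sample contributes $\zeta_j=-w_{y_j}\mathbf e_{h_0(x_j)}/n_w$, where $\mathbf e_i$ is the $i$th basis vector. Take independent copies $\zeta_j'$, random signs $\epsilon_j$ and standard Gaussians $g_j$. Convexity gives
$$\mathbb EF(\zeta)\le\mathbb EF\Big(\sum_j\epsilon_j(\zeta_j-\zeta_j')\Big)\le\mathbb EF\Big(2\sum_j\epsilon_j\zeta_j\Big)\le\mathbb EF\Big(\sqrt{2\pi}\sum_jg_j\zeta_j\Big).$$
The last step writes $g_j=\epsilon_j|g_j|$ and uses $\mathbb E|g_j|=\sqrt{2/\pi}$.

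Given the samples, $\sum_jg_j\zeta_j$ is Gaussian with diagonal covariance $V=\sum_j\zeta_j\zeta_j^\top$. The resulting perturbation of $q$ has covariance at most $(T/k)^2I$, where
$$T=2\sqrt{2\pi}\,\lambda\kappa\,\|V\|^{1/2}/\sigma.$$
Adding an independent centered Gaussian makes the covariance equal to $(T/k)^2I$, and can only decrease the expectation of $B$. Hence
$$\mathbb E[J_{\lambda Z}(q+\lambda Z)\mid q]\le\mathbb E[\Phi(q,T/k)\mid q].\tag{9}$$

It remains to bound $T$. Suppose each of $S_1,\dots,S_k$ is a sum of independent variables in $[0,R]$ and has mean at most $m$. Then $\mathbb Ee^{S_i/R}\le e^{2m/R}$, so
$$\Pr\big(\max_iS_i>2m+R(\log k+x)\big)\le e^{-x}.$$
It follows that $(\mathbb E\max_iS_i^2)^{1/2}\le K(m+RL)$.

We apply this to the diagonal entries of $V$, using $\|w\|_\infty\le\kappa M$. For the target part, take $R=n_q^{-2}$ and $m=\kappa M\mu/n_q$. For the source part, take $R=(\kappa M/n_w)^2$ and $m=\kappa^2M^2\mu/n_w$. Since $\mu n_q\ge1$ and $\mu n_w\ge L$,
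$$\mathbb E[\|V\|^2\mid q]^{1/2}\le K\mu\Big(\frac{M+L}{n_q}+\frac{M^2}{n_w}\Big)\le K\sigma^2\nu^2(1+M/L)^2.$$
Lemma 3 therefore applies with $t=K\lambda\nu$, and the average of (9) over $q$ is at most $K\psi(\lambda\nu)$.

Taking expectations in (8) proves (2). For (3), note that $\nu\nu_w\le\psi(\nu)$ if $\nu\le1$, and that (3) is trivial if $\nu>1$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Quadratic growth is likely.** Let $A$ be the set of $x\in\mathbb R^k$ for which some $r(x)\in\Lambda$ satisfies
$$\langle x,r'-r(x)\rangle\ge\frac\eta2\|r'-r(x)\|_2^2\qquad\text{for all }r'\in\Lambda.\tag{10}$$
The point $r(x)$ is unique. The set $A$ is closed because $\Lambda$ is compact, and it is stable under multiplication by scalars at least one. Define $\Psi(x)=x+\eta\,r(x)$ on $A$.

The map $\Psi$ is onto $\mathbb R^k$. Given $z$, let $r$ minimize $\langle z,r\rangle-\frac\eta2\|r\|_2^2$ over $\Lambda$. Expanding the square shows that $x=z-\eta r$ satisfies (10) with $r(x)=r$.

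The map $\Psi$ is also $1$-Lipschitz. Adding (10) at $x$ and at $x'$ gives
$$\langle x-x',r(x)-r(x')\rangle\le-\eta\|r(x)-r(x')\|_2^2,$$
and so $\|\Psi(x)-\Psi(x')\|_2\le\|x-x'\|_2$.

A $1$-Lipschitz map does not increase Lebesgue measure. Hence $|E|\le|\Psi^{-1}E|$ for Borel sets $E$, and $\int f\le\int_Af\circ\Psi$ for nonnegative Borel functions $f$. Take
$$f(z)=\prod_y\ \inf_{0\le u\le\eta}\gamma(z_y-u).$$
Since $r(x)\in[0,1]^k$, we have $f(\Psi(x))\le\prod_y\gamma(x_y)$. Lemma 2 now gives
$$\Pr(W\in A)\ge(1-\omega(\eta))^k\ge1-\tau/2.$$

Set $\mathcal Q_\tau=\{q:kq\in A\}$. If $q\notin\mathcal Q_\tau$ and $S\le k$, then $W=Sq\notin A$. The median of a Gamma variable is below its mean (Chen and Rubin, 1986), so $\Pr(S\le k)\ge1/2$. By independence, $\Pr(q\notin\mathcal Q_\tau)\le\tau$.

**From growth to excess risk.** Let $q\in\mathcal Q_\tau$ and $u=r_{\hat h}-r(kq)$. Then $\mathcal E(\hat h)=\langle q,u\rangle\ge\frac\eta{2k}\|u\|_2^2$, and so
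$$\mathcal E(\hat h)\le\varepsilon_{\rm tr}+\|\tilde q-q\|_2\|u\|_2\le\varepsilon_{\rm tr}+\frac k\eta\|\tilde q-q\|_2^2+\frac12\mathcal E(\hat h).$$
Rearranging gives the first claim. The second follows from $\eta=\tau/(2k\sqrt\alpha)$ and $\|D\|\le\kappa/k$. ∎

**Drift.** The total variation distance between $\mathbb Q$ and the joint law $q(y)p(x|y)$ is at most $d_e$. Thus each risk changes by at most $d_e$, the excess risk changes by at most $2d_e$, and $\|b-C\theta\|_2\le2d_e$. As in Pires and Szepesvári (2012), optimality in (1) gives
$$\begin{aligned}\sigma\|\hat\theta-\theta\|_2&\le\|\hat C\hat\theta-\hat b\|_2+\Delta\|\hat\theta\|_2+\|\hat b-C\theta\|_2\\&\le\|\hat C\theta-\hat b\|_2+\Delta\|\theta\|_2+\|\hat b-C\theta\|_2\\&\le2\Delta\|\theta\|_2+2\Delta_b+4d_e.\end{aligned}$$
Substitute $\|\hat w-w\|_2\le(1-\lambda)\|\theta\|_2+\lambda\|\hat\theta-\theta\|_2$ into Theorem 2. ∎

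### A.5 Proof of Theorem 3

We use the inequality $\int\min\{dP,dP'\}\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). It implies that if $G,G'\ge0$ and $G+G'\ge\delta$ pointwise, then
$$\mathbb E_PG+\mathbb E_{P'}G'\ge\frac\delta2\,e^{-\mathrm{KL}(P,P')}.\tag{11}$$

**Construction.** Pair the classes as $(y,y')=(2j-1,2j)$ for $j\le\lfloor k/2\rfloor$. An unpaired class always has $X=Y$. Within pair $j$, the input lies in $\{y,y'\}$, and
$$\mathbb P(X=y\mid Y=y)=\frac{1+s}2+s\xi_j,\qquad \mathbb P(X=y\mid Y=y')=\frac{1-s}2+s\xi_j.$$
Draw the $\xi_j$ uniformly from $[-\rho/2,\rho/2]$, independently of each other and of $q$. It suffices to bound the risk averaged over $\xi$. Each $2\times2$ block of $kC$ is column stochastic, with determinant $s$ and norm at most $\sqrt2$. Hence $\sigma\ge s/(2k)$ and $\mu\le2/k$.

Let $t=1/2$ if $\alpha\ge1$, and $t=\rho/4$ otherwise. With the true label as the first argument, set
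$$\ell(y,y')=(1-t)(1-s),\qquad \ell(y',y)=t(1+s).$$
Correct predictions cost $0$, and all other predictions cost $1$.

Write $m_j=q_y+q_{y'}$ and $u_j=q_y/m_j$. The $u_j$ are independent $\mathrm{Beta}(\alpha,\alpha)$ variables, and they are independent of the pair masses. The excess risk is a sum of nonnegative contributions from the inputs. Let $\mathcal E_j$ be the contribution of the input $2j-1$. At that input, the risk of predicting $y'$ minus the risk of predicting $y$ is
$$m_j\Big\{\frac{1-s^2}2(u_j-t)+s\xi_j\big[(u_j-t)-s(u_j+t-2u_jt)\big]\Big\}.\tag{12}$$
A prediction outside the pair is no better than either of these.

**Two nearby parameters.** Fix $j$, and condition on all parameters except $(u_j,\xi_j)$. Put $\iota=1$ if $n_p<n_q$, and $\iota=0$ otherwise. For $0<v<\rho/4$ and $|z|<v$, compare
$$(u_j,\xi_j)=(t+v,\ z-\iota v)\qquad\text{and}\qquad(u_j,\xi_j)=(t-v,\ z+\iota v).$$
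In (12), the first term in braces has magnitude at least $15v/32$, and the second has magnitude at most $v/4$. So (12) has opposite signs at the two parameters and magnitude at least $m_jv/5$. For every prediction, the two values of $\mathcal E_j$ therefore sum to at least $m_jv/5$.

A target input in pair $j$ equals $y$ with probability $\frac12+s(u_j-\frac12+\xi_j)$. If $\iota=0$, only the target law differs between the two parameters. If $\iota=1$, only the source law differs. In either case, Bernoulli probabilities in $[1/4,3/4]$ change by $2sv$. The divergence between the two laws of the data is at most $\frac{64}3s^2v^2$ times $n_qm_j$ or $2n_p/k$, respectively. Both bounds are at most $2km_j+3$.

**Integration.** The two maps from $(v,z)$ to $(u_j,\xi_j)$ preserve area and have disjoint images. Let $f_*$ be the infimum of the Beta density on $(t-\rho/4,t+\rho/4)$. By (11),
$$\mathbb E\,\mathcal E_j\ge\frac1{10}\,\mathbb E\big[m_je^{-2km_j-3}\big]\ \frac{f_*}\rho\int_0^{\rho/4}2v^2\,dv.$$
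We have $\mathbb Em_j=2/k$ and $\mathbb Em_j^2/\mathbb Em_j=(2\alpha+1)/(k\alpha+1)\le3/(ak)$. Jensen's inequality under the size-biased law of $m_j$ gives $\mathbb E[m_je^{-2km_j}]\ge(2/k)e^{-6/a}$. Summing over $j$, we obtain
$$\mathbb E\,\mathcal E(\hat h)\ge cf_*\rho^2.$$

If $\alpha\ge1$, the Beta density has its maximum at $1/2$. That maximum is at least $c\sqrt\alpha$, because the variance is at most $1/(8\alpha)$. At $1/2\pm v$, the density is $(1-4v^2)^{\alpha-1}\ge3/4$ times the maximum. Thus $f_*\ge c\sqrt\alpha$. If $\alpha<1$, the density is at least $cu^{\alpha-1}$, so $f_*\ge c\rho^{\alpha-1}$. In both cases the lower bound is $c\psi(\rho)$. ∎

For the adversarial bound mentioned in Section 3, take $\xi=0$, $t=1/2$, $m_j=2/k$ and $u_j=1/2\pm\rho/4$ with independent random signs. The comparison with $\iota=0$ gives $\mathbb E\,\mathcal E_j\ge c\rho/k$ for each $j$.

### A.6 Proof of Theorem 4

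Constants in this proof may depend on the problem and on $\alpha$. Since $B$ is continuous, concave and not affine, there are $q_0$ and $v$ such that $q_0\pm v$ lie in the relative interior of the simplex and $J_v(q_0)>0$. Choose a closed ball $O$ about $q_0$, within the affine hull of the simplex, on which $J_v\ge c>0$. Take it small enough that $O'=O+[-1,1]v$ lies in the relative interior.

Let $N=\lceil\sqrt{n_q}\rceil$. Telescoping gives
$$J_v(x)=\sum_{|j|<N}(N-|j|)\,J_{v/N}(x+jv/N),$$
and the coefficients sum to $N^2$. Hence, for some $|j|<N$,
$$\int_{O+jv/N}J_{v/N}(x)\,dx\ge c\,|O|/N^2.\tag{13}$$

Fix $x\in O+jv/N$. Both targets $x\pm v/N$ lie in $O'$. For every $h\in\mathcal H$, the excess risks at these two targets sum to
$$2\langle x,r_h\rangle-B(x+v/N)-B(x-v/N)\ge J_{v/N}(x).$$
The coordinates of points of $O'$ are bounded away from zero. So the two laws of $n_q$ labeled target samples have divergence at most $Kn_q/N^2\le K$. By (11), the learner's expected excess risks at the two targets sum to at least $cJ_{v/N}(x)$.

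Integrate over $x$ and apply (13). The Dirichlet density is bounded below on $O'$, so $\mathbb E\,\mathcal E(\hat h)\ge c/N^2\ge c_0/n_q$. ∎
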